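# When a Gaussian Actor Averages Errors: Mirror Descent Actor Critic with Concave and Non-Concave Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many actions, Kullback-Leibler (KL) regularization makes value iteration average its errors. In continuous control the policy is projected onto Gaussians, its log-density ceases to be the soft advantage, and that theory no longer applies. We analyze Mirror Descent Actor Critic (MDAC) with finitely many states, actions in $\mathbb R^d$, coercive rewards, and an exactly optimized Gaussian actor with full covariance. We first give a one-state problem with a non-concave Lipschitz reward and i.i.d. zero-mean errors on which MDAC, started from a centered policy, stays suboptimal forever. This holds under every schedule of temperatures, KL weights and bounding functions. We then assume that the critics in a neighborhood of the optimal one are concave in the action, and that the run starts pessimistically in this neighborhood. Neither smoothness nor strong concavity is required. Without errors or clipping, MDAC converges linearly to the best Gaussian policy of the entropy-regularized problem. After a burn-in its rate scales as $1/\sqrt d$ up to a logarithm, and this scaling is optimal. With bounded martingale errors, a suitable KL weight and wide enough clipping, its loss after $K$ iterations is $\tilde O(1/K)$, with polynomial dependence on the problem parameters. Both guarantees rest on a new affine-invariant gradient-domination inequality for Gaussians.

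## 1 INTRODUCTION

Actor-critic methods are the usual choice for reinforcement learning with continuous actions, and most of them maintain a Gaussian policy. They are commonly regularized by entropy, as in Soft Actor-Critic (SAC; Haarnoja et al., 2018), or by the KL divergence to the previous policy.

The main theoretical argument for the KL term comes from Mirror Descent Value Iteration (MDVI; Geist et al., 2019; Vieillard et al., 2020a). The policy of MDVI depends on a moving average of past errors, so zero-mean errors cancel. Its Munchausen implementation adds the log-policy to the reward and works well with discrete actions (Vieillard et al., 2020b). Comparable gains over SAC have been hard to obtain with continuous actions (Vieillard et al., 2022). Iwaki (2025) introduced MDAC and found that it needs bounding functions on its log-density terms to perform well. The accompanying analysis identifies the log-policy with the soft advantage. This identity fails for a Gaussian actor, and the continuous case was left open.

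We ask whether error averaging survives the Gaussian projection. On a general reward landscape it does not, and no bounding function restores it. For concave critics it does, even when the Boltzmann policy is far from Gaussian. The projection then slows convergence by a factor of order $\sqrt d$ in the worst case.

**Related Works.** Error averaging was proved for finite action sets by Azar et al. (2012), Kozuno et al. (2019) and Vieillard et al. (2020a), and it leads to minimax sample complexity (Kozuno et al., 2022). These proofs write the policy as a softmax of accumulated action values. Vieillard et al. (2022) keep the greedy step exact in continuous domains by restricting the critic. We leave the critic unrestricted.

Zorba et al. (2026) study mirror descent actor-critic methods in general spaces. Zorba and Valko (2026) treat Gaussian actors through the error of approximating the exact mirror descent policies by Gaussians. We compare directly with the best Gaussian policy, and no such error appears. Convexity-type conditions on the policy improvement step were used by Ju and Lan (2022) and Bhandari and Russo (2024). Here they do not yield the usual mirror descent inequality, because the Gaussian family is not convex and the learned covariance changes the geometry at every step.

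For a single state, the update is KL-proximal variational inference (Khan et al., 2015). Appendix A discusses that literature.

**Contributions.** (1) We construct one instance on which no schedule of temperatures, KL weights and bounding functions averages the errors (Theorem 1). (2) For concave action values we prove a gradient-domination inequality in the Fisher geometry of Gaussians, with constant $1/\sqrt d$ up to a logarithm (Theorem 2). (3) Under the concavity and initialization conditions of Assumption 1, we show that (3-1) exact unclipped MDAC converges linearly, with a dependence on $d$ that is sharp up to a logarithm (Theorem 3, Proposition 1), and (3-2) MDAC with a large KL weight and wide clipping averages bounded martingale errors (Theorem 4).

## 2 PRELIMINARY

**MDP with Gaussian Policies.** The state space $\mathcal S$ is finite, the action space is $\mathbb R^d$, the kernel $P$ is measurable, $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The reward is measurable, has at most polynomial growth in $a$, and satisfies
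$$R(s,a)\le R_0-|a|/a_0 \tag{1}$$
for some $R_0,a_0>0$. Let $\mathcal N$ be the set of nondegenerate Gaussians on $\mathbb R^d$. A policy assigns a member of $\mathcal N$ to each state. We write $\langle\nu,q\rangle$ and $\mathrm{sd}_\nu(q)$ for the mean and standard deviation of $q$ under $\nu$, and $\mathcal H$ for differential entropy. The letter $C$ denotes absolute constants that may change between occurrences.

For a temperature $\tau>0$, put $J_q(\nu)=\langle\nu,q\rangle+\tau\mathcal H(\nu)$. State by state, define
$$\mathcal T_\pi V=J_{R+\gamma PV}(\pi),\qquad \mathcal TV=\max_{\nu\in\mathcal N}J_{R+\gamma PV}(\nu).$$
Both operators are monotone $\gamma$-contractions. Their fixed points are $V^\pi$ and $V^*=\max_\pi V^\pi$. We write $Q^*=R+\gamma PV^*$ and call $\|V^*-V^\pi\|_\infty$ the *loss* of $\pi$.

**MDVI and Error Averaging.** Let $\lambda\ge0$ be the KL coefficient, $\alpha=\tau+\lambda$ and $\beta=\lambda/\alpha$. Given a critic $Q_k$, an unrestricted actor takes the step $\pi_{k+1}\propto\pi_k^\beta\exp(Q_k/\alpha)$. Up to a function of the state,
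$$\tau\log\pi_k=\beta^k\tau\log\pi_0+(1-\beta)\sum_{j<k}\beta^{k-1-j}Q_j. \tag{2}$$
Errors in the critics therefore enter through a moving average.

## 3 MIRROR DESCENT ACTOR CRITIC WITH A GAUSSIAN ACTOR

A *bounding function* is a nondecreasing $h:\mathbb R\to\mathbb R$ with $|h(x)|\le|x|$. Examples are $\tanh$, clipping, zero and the identity $I$. Given bounding functions $f,g$, bounded measurable errors $\epsilon_k$ and an initial pair $(\pi_0,V_0)$, MDAC is the recursion
$$\begin{aligned}
Q_k&=R+\gamma PV_k+\epsilon_k,\qquad \Psi_k=Q_k+\beta f(\alpha\log\pi_k),\\
\pi_{k+1}&\in\arg\max_{\nu\in\mathcal N}\ \langle\nu,\Psi_k\rangle+\alpha\mathcal H(\nu),\\
V_{k+1}&=\langle\pi_{k+1},\Psi_k-g(\alpha\log\pi_{k+1})\rangle .
\end{aligned}\tag{3}$$
This is the abstract scheme of Iwaki (2025), with the greedy step replaced by exact minimization of the actor loss over Gaussians. Maximizers exist by (1), and any measurable choice is allowed. For $f=g=I$ it reads
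$$V_{k+1}=\max_{\nu\in\mathcal N}\ J_{Q_k}(\nu)-\lambda\,\mathrm{KL}(\nu\|\pi_k), \tag{4}$$
with maximizer $\pi_{k+1}$. The case $\beta=0$, $g=I$ is SAC.

Identity (2) is now lost, since a Gaussian keeps no record of how a distant action has performed. A weak bonus lets the actor follow the latest error, while a strong bonus holds it in place. The next theorem shows that no compromise between the two works.

**Theorem 1 (No bounding function restores averaging).** *For every $\sigma>0$ and $\gamma\in[0,1)$ there is a one-state MDP with $d=1$ and a Lipschitz reward, together with i.i.d. zero-mean errors bounded by $\sigma$, with the following property. Let $\pi_0$ be any centered Gaussian. Run (3) with any $\alpha>0$, $\beta\in[0,1]$, $f$ and $g$, all of which may change at every iteration and depend on the history. Then, for every realization of the errors and every $k$, the unregularized return of $\pi_k$ is at least $\sigma H/4$ below the supremum over Gaussian policies.*

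The theorem covers automatic temperature tuning and time-dependent bounding functions. Its proof also allows any restriction on the variance. The instance uses the overestimation effect of Thrun and Schwartz (1993): at each iteration, one of two nearby actions looks better than the distant optimal one.

The instance is easy for an unrestricted actor. Its averaged error in (2) has a supremum norm with second moment at most $(1-\beta)\sigma^2$. The return therefore tends in probability to the optimum when $k\to\infty$, then $\beta\to1$, then $\tau\to0$. The same holds for a Gaussian actor whose bonus is the critic's own advantage $\beta(\Psi_{k-1}-V_k)$, since the critic then accumulates the sum in (2). The obstruction comes from using the Gaussian log-density in place of the advantage.

## 4 ANALYSIS

We now show that concavity removes the obstruction. Section 4.1 gives an inequality for a single state. Section 4.2 derives the convergence rate and shows that its dependence on the dimension is sharp. Section 4.3 treats errors and clipping. All proofs are in Appendix B.

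### 4.1 Gradient Domination for Gaussian Policies

For $\pi\in\mathcal N$, let $\Pi_\pi$ be the orthogonal projection of $L^2(\pi)$ onto the mean-zero polynomials of degree at most two. The natural gradient of $J_q$ at $\pi$ is $G=\Pi_\pi(q-\tau\log\pi)$. Its Fisher norm is $\|G\|=\|G\|_{L^2(\pi)}$.

**Theorem 2 (Gradient domination).** *There is an absolute constant $c_1\in(0,1/10]$ such that the following holds. Let $q:\mathbb R^d\to\mathbb R$ be concave with polynomial growth, let $\pi\in\mathcal N$, and let $\Lambda\ge\log(e+\mathrm{sd}_\pi(q)/\tau)$. Put*
$$\Gamma=\sup_{\mathcal N}J_q-J_q(\pi),\qquad \kappa=\frac{c_1}{\Lambda\sqrt d},\qquad \tau_0=\frac{c_1^3\,\tau}{\Lambda^3\sqrt d}.$$
*Then*
$$\|G\|^2\ge\kappa\tau\min\{\Gamma,\tau_0\}, \tag{5}$$
*and for every $\lambda\ge0$,*
$$\sup_{\nu\in\mathcal N}\big[J_q(\nu)-\lambda\,\mathrm{KL}(\nu\|\pi)\big]\ge J_q(\pi)+\frac{\kappa(1-\beta)}4\min\{\Gamma,\tau_0\}. \tag{6}$$

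The function $q$ may be piecewise linear, and the statement is invariant under affine changes of the action.

The proof has two cases. If the covariance does not match the average curvature of $q$, then changing one variance improves $J_q$. If it does match, then $J_q$ is strongly concave in a Fisher ball of radius about $1/\Lambda$. Both cases use the fact that the average curvature changes slowly with the Gaussian.

### 4.2 Linear Convergence

**Assumption 1.** There is $\Delta\ge\tau$ such that

(i) $(R+\gamma PV)(s,\cdot)$ is concave for every $s$ and every $V$ with $\|V-V^*\|_\infty\le\Delta$;

(ii) $V_0\le\mathcal T_{\pi_0}V_0$ and $\|V^*-V_0\|_\infty\le\Delta$.

The choice $V_0=V^{\pi_0}$ satisfies (ii) whenever the loss of $\pi_0$ is at most $\Delta$.

As an example, take control-affine dynamics with actions clipped to $[-1,1]^d$ and a penalty for leaving the box:
$$P(\cdot|s,a)=P_0(\cdot|s)+\sum_i\mathrm{clip}(a_i)P_i(\cdot|s),\qquad R(s,a)=r(s,a)-M\sum_i(|a_i|-1)_+ .$$
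Here $r$ is concave in $a$, bounded above and of polynomial growth. The function $b\,\mathrm{clip}(t)-M(|t|-1)_+$ is concave when $|b|\le M$, and $\|P_i(\cdot|s)\|_1\le1$. Hence (i) holds if $M\ge\|V^*\|_\infty+\Delta$. This is so for large $M$, because a centered initial policy with standard deviation $1/M$ gives $\|V^*\|_\infty+\Delta=O(\log M)$. These critics need not be smooth or strongly concave.

Let $B\ge\Delta$ bound $\mathrm{sd}_\nu(Q^*(s,\cdot))$ over all $s$ and all $\nu\in\mathcal N$ with $J_{Q^*(s,\cdot)}(\nu)\ge V^*(s)-\Delta$. These Gaussians form a compact set by (1), so such a $B$ exists. From now on $\Lambda=\log(e+2B/\tau)$, and $\kappa,\tau_0$ are as in Theorem 2.

**Theorem 3 (Exact MDAC).** *Let Assumption 1 hold, let $f=g=I$, $\epsilon_k=0$ and $\beta\in[0,1)$. Then $\Delta_k=\|V^*-V_k\|_\infty$ bounds the loss of $\pi_k$, and*
$$\Delta_{k+1}\le\Delta_k-\frac{\kappa(1-\beta)}4\min\Big\{\frac{\Delta_k}H,\ \tau_0\Big\}. \tag{7}$$
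*In particular, for $0<\varepsilon\le\Delta$ the loss is at most $\varepsilon$ once*
$$k\ge\frac C{1-\beta}\Big(\frac{\Lambda^4d\,\Delta}\tau+\Lambda\sqrt d\,H\log\frac\Delta\varepsilon\Big).$$

For given $\Delta$, the shape of the critic enters only through the logarithm $\Lambda$. By (2), an unrestricted actor forgets its initial policy at rate $1-\beta$ in every dimension. The factor $\sqrt d$ is a real cost of the projection.

**Proposition 1 (Sharpness).** *For every $\tau>0$, $\gamma\in[0,1)$ and all sufficiently large $d$, there is a one-state MDP with a concave Lipschitz reward, for which $\Delta=\tau$ permits $\Lambda=O(\log d)$, with the following property. For every $\beta\in[1/2,1)$ and every $k$, there are policies $\pi_0$ of arbitrarily small positive loss from which exact MDAC with $f=g=I$ satisfies*
$$V^*-V^{\pi_k}\ge\frac12\exp\Big(-\frac{Ck(1-\beta)}{\sqrt d}\Big)\,(V^*-V^{\pi_0}).$$

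Thus, for fixed $\gamma$, the contraction rate in (7) is optimal in $d$ and $\beta$ up to a factor $\log d$.

### 4.3 Error Averaging

Suppose that $|\epsilon_k|\le\sigma$ and that $\epsilon_k(s,a)$ has conditional mean zero given $\epsilon_0,\dots,\epsilon_{k-1}$. The errors may be discontinuous in the action and arbitrarily dependent across states and actions. In particular, the noisy critics need not be concave. Let
$$N=\max\{2,\ d,\ H,\ B/\tau,\ \sigma/\tau,\ R_0/\tau,\ \|V^*\|_\infty/\tau,\ \tau a_0\}.$$

**Theorem 4 (Error averaging).** *There is an absolute constant $p$ such that the following holds. Let Assumption 1 hold, let $K\ge1$, $\delta\in(0,1)$ and $\iota=\log(4|\mathcal S|K/\delta)$. Suppose that $0<(1-\beta)\iota\le N^{-p}$. Suppose also that $f$ and $g$ equal the identity on $[-c,c]$, where*
$$c=\alpha N^p\log^2\frac1{1-\beta}.$$
*Then, with probability at least $1-\delta$, for all $k\le K$,*
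$$\|V^*-V^{\pi_k}\|_\infty\le N^p\Big[\Delta\,e^{-k(1-\beta)/N^p}+(1-\beta)\frac{\sigma^2\iota}\tau+(1-\beta)^2\tau\Big].$$

For fixed $\tau$ and large $K$, the choice $1-\beta=N^p\log K/K$ gives a last-iterate loss of $\tilde O(1/K)$, although the errors never shrink. SAC has no such property: in a one-state problem its policy is a function of the latest error alone.

The theorem allows both $f$ and $g$ to be bounded, but the threshold has to grow in proportion to $\alpha$. To see this, take one state with $R=-|a|^2/2$, and suppose that $|f|\le c$ and $c+\sigma\le\alpha d/25$. Optimality of the actor step gives
$$\alpha\,\mathrm{KL}\big(\pi_{k+1}\|N(0,\alpha I)\big)\le2(c+\sigma).$$
With $u=\langle\pi_{k+1},|a|^2\rangle/(\alpha d)$, this divergence is at least $\frac d2(u-1-\log u)$, so $u>1/2$. The optimal policy $N(0,\tau I)$ has $u=1-\beta$. A narrow bound therefore leaves the actor at a temperature of order $\alpha$ instead of $\tau$.

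## 5 CONCLUDING REMARKS

The Gaussian projection changes what KL regularization can do. On one simple non-concave problem it prevents error averaging for every bounding function and every schedule. For concave critics, exact MDAC converges to the best Gaussian policy with a worst-case slowdown of order $\sqrt d$, and error averaging survives wide clipping.

**Limitations.** First, the actor step is solved exactly at each of finitely many states, and the positive results use a full covariance and a fixed temperature. Second, they require concavity and do not cover narrow bounding functions such as $\tanh(x/10)$, for which we prove only negative results. Third, the polynomial in Theorem 4 and the burn-in and horizon factors in Theorem 3 are not optimized. We have not tested which of these regimes describes deep implementations.

## A ADDITIONAL DISCUSSION ON GAUSSIAN VARIATIONAL METHODS

Maximizing $J_q$ is Gaussian variational inference for a density proportional to $e^{q/\tau}$. For concave $q$, the objective is concave in the mean and a square root of the covariance (Challis and Barber, 2013), and we use this fact. The rates of Lambert et al. (2022) depend on curvature bounds for $q$.

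The closest result we know to Theorem 2 is that of Chen et al. (2023) on the Gaussian natural gradient flow. They prove global rates that depend polynomially on a condition number and, in one dimension, a local rate that depends on its logarithm. Theorem 2 is global, holds in every dimension and needs no curvature bounds.

Stability of Gaussian-smoothed Hessians also appears in bandit convex optimization (Lattimore and György, 2023). The passage from such stability to a bound on suboptimality follows the pattern of self-concordance (Nesterov and Nemirovskii, 1994).

## B PROOFS

### B.1 Basic Properties of Gaussians

Fix $\pi\in\mathcal N$ and change coordinates so that $\pi=N(0,I)$. This preserves concavity and KL divergences, and it shifts all entropies by one constant. We use two charts around $\pi$.

Let $\mathcal P$ be the space of polynomials $\theta(\xi)=u^\top\xi+\frac12(\xi^\top U\xi-\operatorname{tr}U)$ with $U$ symmetric. Their $L^2(\pi)$ norm is given by $\|\theta\|^2=|u|^2+\frac12\|U\|_F^2$. For small $\theta$, put
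$$\psi(\theta)=\log\langle\pi,e^\theta\rangle,\qquad\pi_\theta=\pi e^{\theta-\psi(\theta)}\in\mathcal N.$$
For $x=(m,S)$ with $S$ symmetric and $I+S\succ0$, put
$$\nu_x=N\big(m,(I+S)^2\big),\qquad\|x\|^2=|m|^2+2\|S\|_F^2 .$$
The second chart covers all of $\mathcal N$.

We use Gaussian hypercontractivity (Janson, 1997, Theorem 5.10): a polynomial $h$ of degree at most two satisfies $\|h\|_{L^j}\le(j-1)\|h\|_{L^2}$ for $j\ge2$.

**Lemma 1.** *There is an absolute $c_0>0$ such that (a) and (b) hold for $\|\theta\|\le c_0$.*

*(a) $0\le\psi(\theta)\le C\|\theta\|^2$ and $\|\pi_\theta/\pi-1-\theta\|_{L^4(\pi)}\le C\|\theta\|^2$.*

*(b) For $Y\in L^2(\pi)$ and $h\in\mathcal P$,*
$$|\mathrm{Cov}_{\pi_\theta}(Y,h)-\mathrm{Cov}_\pi(Y,h)|\le C\|\theta\|\,\mathrm{sd}_\pi(Y)\,\|h\|.$$
*In particular, the standard deviations of a quadratic under $\pi$ and $\pi_\theta$ differ by at most a factor two.*

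*(c) The change of chart $x\leftrightarrow\theta$ is $C$-Lipschitz in both directions on balls of absolute radius, and its derivative at $0$ is an isometry. Moreover, $\mathrm{KL}(\nu_x\|\pi)\ge\|x\|^2/4$ always, and $\mathrm{KL}(\nu_x\|\pi)\le\|x\|^2$ when $\|x\|\le1/2$.*

*(d) In any coordinates, $\mathcal H(\nu)\le\langle\nu,|a|\rangle/l+d\log(2l\sqrt d)$ for all $\nu\in\mathcal N$ and $l>0$.*

*Proof.* (a) By hypercontractivity,
$$\|e^\theta-1-\theta\|_{L^4}\le\sum_{j\ge2}\frac{(4j\|\theta\|)^j}{j!}\le\sum_{j\ge2}(4e\|\theta\|)^j\le C\|\theta\|^2.$$
Taking expectations gives $1\le e^{\psi}\le1+C\|\theta\|^2$, and both claims follow.

(b) Center $Y$ under $\pi$ and put $w=\pi_\theta/\pi-1$, so that $\|w\|_{L^4}\le C\|\theta\|$. The difference equals $\langle\pi,Yhw\rangle-\langle\pi,Yw\rangle\langle\pi,hw\rangle$. Apply Hölder's inequality with $\|h\|_{L^4}\le3\|h\|$. For the last claim take $Y=h$.

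(c) The charts are related by $U=I-(I+S)^{-2}$ and $u=(I+S)^{-2}m$. The power series of this map and of its inverse give the first claim. If $s_i$ are the eigenvalues of $S$, then
$$\mathrm{KL}(\nu_x\|\pi)=\tfrac12|m|^2+\sum_i\big(s_i+\tfrac12s_i^2-\log(1+s_i)\big).$$
Now use $s-\log(1+s)\ge0$, and $s-\log(1+s)\le s^2$ for $s\ge-1/2$.

(d) This is Gibbs' inequality together with $\int e^{-|a|/l}da\le(2l\sqrt d)^d$. ∎

### B.2 Proof of Theorem 1

By scaling, take $\sigma=1$. For a small $w\in(0,1]$, let
$$R(a)=-|a|+\chi(a),\qquad\chi(a)=\tfrac{49}4\big(1-|a-12|/w\big)_+ .$$
Then $\max R=R(12)=1/4$, and $\chi$ has integral $m=49w/4$.

Let $h$ be the odd function that equals $2a$ on $[0,\frac12]$, equals $2(1-a)$ on $[\frac12,1]$, and vanishes on $[1,\infty)$. The errors are $\epsilon_k=\xi_kh$, with independent uniform signs $\xi_k$.

Let $\varphi_\varsigma$ be the density of $N(0,\varsigma^2)$, and let $p_\varsigma(\mu)=\int_{-\mu}^\mu\varphi_\varsigma$. Choose $w$ so small that
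$$m\sup_{2\le y\le10}|\varphi_\varsigma'(y)|<\tfrac12p_\varsigma(3),\qquad m\varphi_\varsigma(8)\le\varsigma/2\qquad\text{for all }\varsigma>0, \tag{8}$$
$$m\varphi_\varsigma(0)<3p_\varsigma(3)\qquad\text{for all }\varsigma\ge1/24. \tag{9}$$
This is possible because, in each inequality, the ratio of the two sides is $m$ times a continuous function of $\varsigma$ that stays bounded at the ends of its range.

Fix a sign $\xi$ and a standard deviation $\varsigma$. Let $U(\mu)$ and $U_0(\mu)$ be the means of $R+\xi h$ and of $-|a|+\xi h$ under $N(\mu,\varsigma^2)$. The positive part of $\xi h'$ has integral $2$ and support in $[-1,1]$. Hence, for $\mu\ge3$,
$$U_0'(\mu)\le-p_\varsigma(\mu)+2\varphi_\varsigma(\mu-1)\le-p_\varsigma(\mu)+\frac{p_\varsigma(\mu)}{\mu-1}\le-\tfrac12p_\varsigma(3).$$
For each $\mu>3$ we now find $\mu'$ with $U(\mu')>U(\mu)$.

- If $\mu\le9$, take $\mu'=3$. By (8), $U$ is strictly decreasing on $[3,9]$.
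- If $\mu>9$ and $\varsigma\ge1/24$, take $\mu'=3$. By (9), $U(\mu)\le U_0(3)-3p_\varsigma(3)+m\varphi_\varsigma(0)<U(3)$.
- If $\mu>9$ and $\varsigma<1/24$, take $\mu'=\xi/2$. The function $R+\xi h$ is at most $1/2$ everywhere and at most $1/4$ on $[1,\infty)$, so $U(\mu)\le3/8$. Since $-|a|+\xi h$ is 3-Lipschitz, $U(\mu')\ge1/2-3\varsigma>3/8$.

Suppose that $\pi_k$ has mean $\mu_k\le3$. In all three cases, $|\mu'-\mu_k|\le|\mu-\mu_k|$. The bonus $\beta f(\alpha\log\pi_k(a))$ is a nonincreasing function of $|a-\mu_k|$. Its convolution with a centered Gaussian has the same property (Anderson, 1955), so moving the mean from $\mu$ to $\mu'$ does not lower the expected bonus. The entropy is unchanged. The term $\gamma PV_k$, through which $g$ acts, does not depend on the action. Thus no Gaussian with mean above $3$ maximizes the actor objective, and by induction $\mu_k\le3$ for all $k$.

Finally, a Gaussian with mean at most $3$ has expected reward at most $-\varsigma/2+m\varphi_\varsigma(8)\le0$. Gaussians that concentrate at $12$ have expected reward tending to $1/4$. ∎

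### B.3 Proof of Theorem 2

#### B.3.1 Lemmas

Take $\pi=N(0,I)$ and $\ell=-q/\tau$. With $\xi\sim\pi$, define
$$\phi(x)=\mathbb E\,\ell\big(m+(I+S)\xi\big),\qquad F(x)=\phi(x)-\log\det(I+S).$$
Both functions are smooth and convex, and $J_q(\nu_x)=-\tau F(x)+\text{const}$.

Let $\Omega(\nu)=\int\ell\,\nabla^2\nu$ be the mean of the distributional Hessian of $\ell$ under $\nu$. The Hessian of $\phi$ in $m$ is $\Omega(\nu_x)$. By the heat equation, changing the covariance at velocity $\dot\Sigma$ changes $\phi$ at rate $\frac12\operatorname{tr}(\Omega\dot\Sigma)$.

**Lemma 2 (Stability of curvature).** *For every unit vector $v$, the function $x\mapsto\log(1+v^\top\Omega(\nu_x)v)$ is $C\Lambda$-Lipschitz on a ball of absolute radius around $0$.*

*Proof.* Since $\ell$ is convex, $\omega=\partial_v^2\ell$ is a nonnegative measure. By Hölder's inequality, the function
$$\psi(\theta)+\log\big(1+v^\top\Omega(\pi_\theta)v\big)=\log\int e^\theta\pi\,d(\mathrm{Leb}+\omega) \tag{10}$$
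is convex in $\theta$. It is also nonnegative.

Let $\|\theta\|\le c_0$ and write $\pi_\theta=N(m,\Sigma)$. Then $\partial_v^2\pi_\theta=h\,\pi_\theta$, where
$$h=\big(v^\top\Sigma^{-1}(\xi-m)\big)^2-v^\top\Sigma^{-1}v,\qquad\|h\|_{L^4(\pi)}\le C.$$
Hölder's inequality and Lemma 1(a) give
$$v^\top\Omega(\pi_\theta)v=\big\langle\pi,(\ell-\langle\pi,\ell\rangle)\,h\,\pi_\theta/\pi\big\rangle\le C\,\mathrm{sd}_\pi(\ell).$$
So (10) and $\psi$ are both convex with values in $[0,C\Lambda]$ on the ball of radius $c_0$. Both are therefore $C\Lambda$-Lipschitz on the ball of radius $c_0/2$. Subtract them and apply Lemma 1(c). ∎

**Lemma 3 (A nearby improvement).** *Let $r=c_1/\Lambda$ with $c_1$ small enough. There is $x$ with $\|x\|\le r$ such that $D=F(0)-F(x)$ satisfies*
$$D\ge\kappa\|x\|^2,\qquad D\ge\min\{\Gamma/\tau,\ \kappa r^2\}.$$

*Proof.* By Lemma 2, we can choose $c_1\le1/10$ so that on the ball $\|x\|\le r$, every quantity $1+v^\top\Omega(\nu_x)v$ stays within a factor $1.1$ of its value at $0$.

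*Case 1: some unit vector $v$ has $v^\top\Omega(\pi)v\notin[\frac12,2]$.* Along $x=(0,svv^\top)$ with $|s|\le r/\sqrt2$,
$$\frac{dF}{ds}=(1+s)\,v^\top\Omega(\nu_x)v-\frac1{1+s}.$$
If the curvature at $0$ is below $1/2$, it stays below $0.65$, and the derivative is below $-0.19$. If it is above $2$, it stays above $1.72$, and the derivative is above $0.4$. In either event one endpoint has $\|x\|=r$ and $D\ge r/10\ge\kappa r^2$.

*Case 2: $\frac12I\preceq\Omega(\pi)\preceq2I$.* Then $\frac13I\preceq\Omega\preceq3I$ on the ball. By Lemma 2, the derivative of $\Omega$ in a direction $y$ has operator norm at most $C\Lambda\|y\|$ there.

Fix a point of the ball and a direction $y=(m',S')$. Write $\phi''[y]$ for the second directional derivative. In the direction $(0,S')$ we have $\dot\Sigma=(I+S)S'+S'(I+S)$ and $\ddot\Sigma=2S'^2$. Using $|\operatorname{tr}(\dot\Omega\dot\Sigma)|\le\sqrt d\,\|\dot\Omega\|_{\rm op}\|\dot\Sigma\|_F$, we get
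$$\phi''[(0,S')]=\tfrac12\operatorname{tr}(\dot\Omega\dot\Sigma)+\operatorname{tr}(\Omega S'^2)\le C\Lambda\sqrt d\,\|S'\|_F^2 .$$
The log-determinant gives $F''[y]\ge\phi''[y]+\frac12\|S'\|_F^2$. Since $\phi''$ is a positive semidefinite form,
$$\tfrac13|m'|^2\le\phi''[(m',0)]\le2\phi''[y]+2\phi''[(0,S')]\le C\Lambda\sqrt d\,F''[y].$$
Hence $F''[y]\ge2\kappa\|y\|^2$ throughout the ball, for $c_1$ small enough.

Let $x$ minimize $F$ on the ball. Strong convexity gives $D\ge\kappa\|x\|^2$. If $\|x\|=r$, we are done. Otherwise $x$ minimizes the convex function $F$ globally, and $D=\Gamma/\tau$. ∎

#### B.3.2 Proof of the Theorem

Take $x$ and $D$ from Lemma 3, so that $\tau D\ge\min\{\Gamma,\tau_0\}$. If $x=0$, then $\Gamma=0$ and both claims hold. Otherwise, convexity of $F$ and Lemma 1(c) give $\tau D\le\|G\|\,\|x\|$. Thus
$$\|G\|^2\ge\tau^2D^2/\|x\|^2\ge\kappa\tau^2D,$$
which proves (5).

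For (6), put $t=\kappa(1-\beta)/2$. By convexity and Lemma 1(c),
$$J_q(\nu_{tx})-\lambda\,\mathrm{KL}(\nu_{tx}\|\pi)-J_q(\pi)\ge t\tau D-\lambda t^2D/\kappa=t\tau D(1-\beta/2)\ge t\tau D/2.\qquad∎$$

### B.4 Proof of Theorem 3

We first prove monotonicity by comparing with the previous policy, as in Bellemare et al. (2016). Put $W_k=\mathcal T_{\pi_k}V_k$ and suppose that $V_k\le W_k$, which holds for $k=0$. Taking $\nu=\pi_k$ in (4) gives $V_{k+1}\ge W_k\ge V_k$. Therefore
$$W_{k+1}\ge\mathcal T_{\pi_{k+1}}V_k\ge V_{k+1}.$$
By induction, $V^*-\Delta\le V_k\le V^{\pi_k}\le V^*$ for all $k$.

It follows that $Q_k$ is concave in the action. Also $J_{Q^*}(\pi_k)\ge W_k\ge V^*-\Delta$, so $\mathrm{sd}_{\pi_k}(Q_k)\le B+\Delta\le2B$. With $\rho=\kappa(1-\beta)/4$, inequality (6) gives
$$V_{k+1}\ge W_k+\rho\min\{\mathcal TV_k-W_k,\ \tau_0\}.$$
The right side is nondecreasing in both $W_k$ and $\mathcal TV_k$. Substituting $W_k\ge V^*-\Delta_k$ and $\mathcal TV_k\ge V^*-\gamma\Delta_k$ yields (7).

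The minimum in (7) equals $\tau_0$ for at most $\Delta/(\rho\tau_0)$ iterations. Every other iteration multiplies $\Delta_k$ by at most $1-\rho/H$. ∎

### B.5 Proof of Proposition 1

Scale so that $\tau=1$. Write $a=(y,z)\in\mathbb R\times\mathbb R^n$ with $n=d-1$. For $b\ge1$, consider
$$\pi^*=N(\mu^*,I),\quad\mu^*=(b\sqrt n,0),\qquad-R=\ell=M\big(\max\{y,b|z|\}-\vartheta y\big).$$
Set
$$\vartheta=\pi^*(y>b|z|),\qquad 1/M=\mathbb E\,\varphi_1\big(b(|z|-\sqrt n)\big).$$
By Stirling's formula, the density of $|z|-\sqrt n$ converges locally uniformly to that of $N(0,1/2)$. For large $n$ we therefore have $1\le M\le Cb$, and $\vartheta$ is bounded away from $0$ and $1$, uniformly in $b\ge1$.

**The optimum.** The choice of $\vartheta$ and symmetry in $z$ give $\langle\pi^*,\nabla\ell\rangle=0$. The choice of $M$ and symmetry give $\Omega(\pi^*)=\mathrm{diag}(1,h(b)I_n)$. Computing the Laplacian of $\ell$ in $z$ gives
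$$h(b)=\frac{b^2}n+\frac{Mb(n-1)}n\,\mathbb E\,\frac{\mathbf 1\{b|z|>y\}}{|z|}.$$
Since $\mathbb E|z|^{-1}\le(n-2)^{-1/2}$, we have $b^2/n\le h(b)\le Cb^2/\sqrt n$. For large $n$, continuity gives $b\in[1,\sqrt n]$ with $h(b)=1$, and this $b$ satisfies $b^2\ge\sqrt n/C$. Fix it. Then $\pi^*$ is a stationary point of the convex function $F$, so it is optimal.

We have $\ell(a)\ge|a|/C$, and the Lipschitz constant of $\ell$ is polynomial in $d$. By Lemma 1(d), a Gaussian with $J_R(\nu)\ge J_R(\pi^*)-1$ has $\langle\nu,|a|\rangle$ polynomially bounded. Hence $B$ can be taken polynomial in $d$, and $\Lambda=O(\log d)$.

**A flat direction.** Center the chart $x$ at $\pi^*$. Since $\ell$ is positively homogeneous, along the Gaussians $N(t\mu^*,t^2I)$ we have
$$F=t\langle\pi^*,\ell\rangle-d\log t.$$
The second derivative at $t=1$ is $d$. The direction $(\mu^*,I)$ has squared norm $b^2n+2d\ge d^{3/2}/C$. So the smallest eigenvalue $\kappa_0$ of $\nabla^2F(0)$, relative to $\|\cdot\|$, is at most $C/\sqrt d$. It is positive by Case 2 of Lemma 3.

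**The iteration.** With one state, the actor maps $x$ to the minimizer of the strictly convex function
$$x'\mapsto F(x')+\lambda\,\mathrm{KL}(\nu_{x'}\|\nu_x).$$
Near the origin, the divergence is $\frac12\|x'-x\|^2$ up to third-order terms. By the implicit function theorem, the map is smooth near its fixed point $0$, with derivative $(I+\nabla^2F(0)/\lambda)^{-1}$.

Let the initial point tend to $0$ along an eigenvector for $\kappa_0$. The loss is $H(F(x)-F(0))$, so the ratio of the loss after $k$ steps to the initial loss tends to
$$(1+\kappa_0/\lambda)^{-2k}\ge e^{-2k\kappa_0/\lambda}.$$
Finally, $1/\lambda\le2(1-\beta)$ for $\beta\ge1/2$. ∎

### B.6 Proof of Theorem 4

Scale so that $\tau=1$. Then $\alpha=\lambda+1=1/(1-\beta)\ge N^p$.

We use two absolute constants: a large $p_1$, chosen first, and a much larger $p$. We write $X\lesssim Y$, or $X=O_N(Y)$, when the size of $X$ is at most $N^CY$ for an absolute $C$ that depends on neither $p_1$ nor $p$.

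Call a Gaussian $\pi$ *good* at a state if $J_{Q^*}(\pi)\ge V^*-\Delta-1$ there. For $h\in\{f,g\}$, write
$$e^h_\pi=h(\alpha\log\pi)-\alpha\log\pi .$$
With critic $Q$ and previous policy $\pi$, the actor maximizes
$$J_Q(\nu)-\lambda\,\mathrm{KL}(\nu\|\pi)+\beta\langle\nu,e^f_\pi\rangle. \tag{11}$$
If $\pi^+$ is the maximizer, the new value is the maximum of (11) minus $\langle\pi^+,e^g_{\pi^+}\rangle$.

#### B.6.1 A Lemma on Clipping

**Lemma 4.** *Fix a state. Let $\pi$ be good, let $\|Q-Q^*\|_\infty\le H(\Delta+\sigma+2)+\sigma$, and let $\pi^+$ maximize (11). Then*

*(a) $\|e^f_\pi\|_{L^2(\nu)}\le1/\lambda$ for every Gaussian $\nu$ with $\mathrm{KL}(\nu\|\pi)\le1$;*

*(b) $\mathrm{KL}(\pi^+\|\pi)\lesssim1/\lambda$ and $\|e^g_{\pi^+}\|_{L^2(\pi^+)}\le1/\lambda$.*

*Proof.* By (1) and Lemma 1(d), for every $u>0$ and $\nu\in\mathcal N$,
$$\langle\nu,R\rangle+u\mathcal H(\nu)\le R_0+ud\log(2ua_0\sqrt d). \tag{12}$$
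Goodness gives $\langle\pi,R\rangle+\mathcal H(\pi)\ge-N^C$. Together with $R\le R_0$ and (12) for $u=2$, this shows that $|\mathcal H(\pi)|\lesssim1$.

Write $\log\pi=h_0-W$, where $W$ is half the squared Mahalanobis distance to the mean of $\pi$. Then $|h_0|\lesssim1$. Put $L=c/\alpha=N^p\log^2\alpha$, so that $|h_0|\le L/2$. It follows that
$$|e^h_\pi|\le2\alpha W\,\mathbf 1\{W>L/2\},\qquad f(\alpha\log\pi)\le\alpha\big(h_0-\min\{W,L/2\}\big).$$
For a Gaussian $\nu$, let $w=\langle\nu,W\rangle$. A direct computation gives $\langle\nu,W^2\rangle\le3w^2$. Hypercontractivity then gives $\|W\|_{L^4(\nu)}\le Cw$ and $\nu(W>u)\le Ce^{-u/(Cw)}$.

Put $w_0=N^{p/2}\log\alpha$. If $w\le w_0$, then
$$\|e^h_\pi\|_{L^2(\nu)}\le C\alpha w_0e^{-L/(Cw_0)}\le1/\lambda. \tag{13}$$
The formula for the Gaussian divergence gives $w\le2\,\mathrm{KL}(\nu\|\pi)+Cd$. This proves (a).

If $w>w_0$, the Paley–Zygmund inequality gives $\nu(W\ge w/2)\ge1/12$. Hence
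$$\langle\nu,f(\alpha\log\pi)\rangle\le\alpha(h_0-w_0/24).$$
By (12) with $u=\alpha$, the actor objective at $\nu$ is at most $N^C\alpha\log\alpha-\lambda w_0/24$. At $\pi$ it is at least $-N^C$. For large $p$, the maximizer $\pi^+$ therefore has $w\le w_0$.

Comparing (11) at $\pi^+$ and at $\pi$, and using (13), gives
$$\lambda\,\mathrm{KL}(\pi^+\|\pi)\le J_Q(\pi^+)-J_Q(\pi)+2/\lambda\le N^C.$$
In particular $|\mathcal H(\pi^+)|\lesssim1$. So (13) applies with $\pi^+$ in place of both $\pi$ and $\nu$, which completes (b). ∎

#### B.6.2 Proof of the Theorem

Divide time into blocks of length $n=\lfloor\lambda N^{-p_1}\rfloor$, and put $t=n/\lambda$. We show that each block acts as one natural gradient step of size $t$.

Consider a block and number its iterations from $0$. Let $\bar\pi=\pi_0$, $\bar V=V^{\bar\pi}$, $\bar Q=R+\gamma P\bar V$ and $D=\|V^*-\bar V\|_\infty$. As the induction hypothesis, assume that $D\le\Delta$ and that
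$$\|V_j-V^*\|_\infty\le H(\Delta+\sigma+2) \tag{14}$$
holds for $j=0$. Assumption 1(ii) gives both for the first block.

At each state, use the chart $\theta$ and the projection $\Pi$ centered at $\bar\pi$. Norms of functions of the action are taken in $L^2(\bar\pi)$. Define
$$\mathcal E=\max_s\max_{m\le n}\Big\|\sum_{j<m}\epsilon_j(s,\cdot)\Big\|,\qquad\eta=\frac{1+\mathcal E}n .$$

**Step 1: the objective near $\bar\pi$.** Let $X=\bar Q-\log\bar\pi-\bar V$ and $G=\Pi X$. The function $X$ has mean zero. Since $J_{Q^*}(\bar\pi)\ge\bar V\ge V^*-\Delta$, we have $\mathrm{sd}_{\bar\pi}(\bar Q)\le2B$ and $\|X\|\le2B+\sqrt{d/2}$. For $\|\theta\|$ below an absolute constant, Lemma 1(a,c) gives
$$J_{\bar Q}(\bar\pi_\theta)-\bar V=\langle\bar\pi_\theta,X\rangle-\mathrm{KL}(\bar\pi_\theta\|\bar\pi)=\langle\bar\pi,G\theta\rangle+O_N(\|\theta\|^2). \tag{15}$$
The left side is at most $\mathcal T\bar V-\bar V\le D$. Taking $\theta=N^{-C}G$ shows that $\|G\|^2\lesssim D$.

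Conversely, $\bar Q$ is concave and $0\le\mathcal T\bar V-\bar V\le\Delta$. So (5) gives
$$\|G\|^2\ge\kappa'(\mathcal T\bar V-\bar V),\qquad\kappa'=\kappa\tau_0/\Delta\ge N^{-C}. \tag{16}$$

**Step 2: one iteration.** We prove by induction on $j\le n$ that (14) holds and that $\pi_j=\bar\pi_{\theta_j}$ with $\|\theta_j\|\le N^Cj/\lambda$.

Assume this for some $j<n$. By (15) and $Q^*\ge\bar Q$, the policy $\pi_j$ is good when $p_1$ is large. Lemma 4 applies and gives
$$\mathcal T_{\pi_j}V_j-\sigma-2/\lambda\le V_{j+1}\le\mathcal TV_j+\sigma+2/\lambda .$$
Hence $\|V_{j+1}-V^*\|_\infty\le\gamma\|V_j-V^*\|_\infty+\Delta+\sigma+2$, which preserves (14).

By Lemma 4(b) and Lemma 1(c) at $\pi_j$, the quadratic $\log(\pi_{j+1}/\pi_j)$ has standard deviation $O_N(\lambda^{-1/2})$ under $\pi_j$. By Lemma 1(b), the same holds under $\bar\pi$. Thus $\pi_{j+1}=\bar\pi_{\theta_{j+1}}$, and $\|\theta_{j+1}\|$ is below any prescribed absolute constant.

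Put
$$\zeta_j=V_j-\bar V,\qquad Z_j=\gamma P\zeta_j+\epsilon_j+\beta e^f_{\pi_j},\qquad v_j=\lambda(\theta_{j+1}-\theta_j).$$
Since $\mathrm{KL}(\bar\pi\|\pi_j)=\psi(\theta_j)\le1$, Lemma 4(a) gives $\|e^f_{\pi_j}\|\le1/\lambda$. Hence $\|Z_j\|\lesssim1$.

Up to a constant, $\Psi_j-\alpha\log\pi_{j+1}$ equals
$$Y=X+Z_j-\theta_{j+1}-v_j .$$
The first-order condition for the actor says that $\mathrm{Cov}_{\pi_{j+1}}(Y,h)=0$ for all $h\in\mathcal P$. By Lemma 1(b),
$$\|G+\Pi Z_j-\theta_{j+1}-v_j\|\le C\|\theta_{j+1}\|\,\big(\|X\|+\|Z_j\|+1+\|v_j\|\big).$$
Absorbing the last term gives $\|v_j\|\lesssim1$, with a constant that does not depend on the one in the induction hypothesis. This closes the induction. It also gives
$$v_j=G+\Pi Z_j+O_N(\Theta),\qquad\Theta=\max_s\max_{j\le n}\|\theta_j\|. \tag{17}$$
Finally, Lemma 1(b,c) yields $\lambda\,\mathrm{KL}(\pi_{j+1}\|\pi_j)\lesssim1/\lambda$.

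**Step 3: summing over the block.** The value update is
$$V_{j+1}=J_{\bar Q}(\pi_{j+1})+\langle\pi_{j+1},Z_j\rangle-\lambda\,\mathrm{KL}(\pi_{j+1}\|\pi_j)-\langle\pi_{j+1},e^g_{\pi_{j+1}}\rangle .$$
Let $P^{\bar\pi}$ be the state kernel of $\bar\pi$. By (15), Lemma 1(a) and Lemma 4,
$$\zeta_{j+1}=\gamma P^{\bar\pi}\zeta_j+\langle\bar\pi,\epsilon_j\rangle+O_N(\Theta+1/\lambda).$$
Sum this over $j<m$, where $m\le n$:
$$(I-\gamma P^{\bar\pi})\sum_{j<m}\zeta_j=\zeta_0-\zeta_m+\Big\langle\bar\pi,\sum_{j<m}\epsilon_j\Big\rangle+O_N(n\Theta+1).$$
The inverse of $I-\gamma P^{\bar\pi}$ has norm $H$. Hence $\|\sum_{j<m}Z_j\|\lesssim n(\eta+\Theta)$. Summing (17) now gives
$$\|\lambda\theta_m-mG\|\lesssim n(\eta+\Theta).$$
So $\Theta\lesssim t(\sqrt D+\eta+\Theta)$. For large $p_1$, this gives $\Theta\lesssim t(\sqrt D+\eta)$. At every state, therefore,
$$\theta_n=t(G+u),\qquad\|u\|\le\bar u:=N^C(\eta+t\sqrt D).$$

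**Step 4: progress over the block.** Insert this expression in (15). For large $p_1$,
$$\mathcal T_{\pi_n}\bar V-\bar V\ge\tfrac t4\|G\|^2-t\bar u^2 .$$
Since $V^{\pi_n}-\bar V=(I-\gamma P^{\pi_n})^{-1}(\mathcal T_{\pi_n}\bar V-\bar V)$, inequality (16) gives
$$V^{\pi_n}\ge\bar V+\tfrac{t\kappa'}4(\mathcal T\bar V-\bar V)-tH\bar u^2 .$$
Let $D^+$ be the loss of $\pi_n$. Using $V^*-\mathcal T\bar V\le\gamma D$, and taking $p_1$ large once more,
$$D^+\le\Big(1-\frac{t\kappa'}{4H}\Big)D+tN^C(\eta^2+t^2D)\le\Big(1-\frac{t\kappa'}{8H}\Big)D+tN^C\eta^2. \tag{18}$$
Inside the block, (15) gives $\mathcal T_{\pi_j}\bar V-\bar V\ge-N^C(D+\eta^2)$. Every $\pi_j$ with $j\le n$ therefore has loss $O_N(D+\eta^2)$.

**Step 5: concentration.** We use the following inequality of Pinelis (1994, Theorem 3.5). A Hilbert-space martingale $(M_m)$ that starts at zero and has increments of norm at most $\sigma$ satisfies
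$$\Pr\Big(\max_{m\le n}\|M_m\|\ge x\Big)\le2e^{-x^2/(2n\sigma^2)}.$$
Apply it in $L^2(\bar\pi(\cdot|s))$, conditionally on the history before each block. At most $K$ blocks start by time $K$. With probability at least $1-\delta$, all of them have $\mathcal E^2\le2n\sigma^2\iota$, and so
$$\eta^2\le\bar\eta^2:=\frac2{n^2}+\frac{4\sigma^2\iota}n.$$
For large $p$, the condition $(1-\beta)\iota\le N^{-p}$ makes $8HN^C\bar\eta^2/\kappa'\le1\le\Delta$. Then (18) preserves $D\le\Delta$, which completes the induction over blocks.

Iterating (18), the loss at the start of block $i$ is at most
$$\Delta e^{-it\kappa'/(8H)}+N^C\bar\eta^2.$$
An iteration $k$ in that block has $it\ge k(1-\beta)-1$. Combine this with the bound inside the block and with $n\ge\lambda N^{-p_1}/2$. Restoring $\tau$ gives the theorem. ∎
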